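# HIGHER-ORDER NEYMAN-ORTHOGONALITY IN LIKELIHOOD MODELS: A PROOF BY INTEGRATION BY PARTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonhomme, Jochmans and Weidner (2024) show that, in a conditional-likelihood model, a moment function can be made Neyman-orthogonal to any order $q$ by subtracting a linear combination of generalized scores. We prove their theorem by one chain of three equalities. The expected derivative of the moment function is averaged over the nuisance parameter against a smooth weight. Integration by parts turns this average into the integral of a derivative, which is zero. The argument treats all orders and dimensions at once, with no induction, combinatorial identity, or Taylor expansion. It also identifies the regularity condition that is necessary and sufficient for the result.

## 1 Introduction

Noise in an estimated nuisance parameter is passed on to the estimator of the parameter of interest. Estimating equations that are orthogonal in the sense of Neyman (1959) remove its first-order effect; see Chernozhukov et al. (2018). When the noise is large, as it is for fixed effects in short panels or sparse networks, higher-order effects matter too. Mackey, Syrgkanis and Zadik (2018) therefore ask that all derivatives in the nuisance parameter up to some order $q$ have mean zero.

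The main result of Bonhomme, Jochmans and Weidner (2024, Theorem 1), henceforth BJW, is an explicit moment function $u_q^*$ with this property. It extends the projected score of Small and McLeish (1989) and Waterman and Lindsay (1996) to general moment functions. Their proof computes the expected derivatives of a normalized Bhattacharyya (1946) basis by inclusion–exclusion. It then expands the derivatives of $u_q^*$ and shows that a triple sum over subsets cancels.

Shorter routes are available from the theory of higher-order influence functions. The argument behind the extended information equality of Robins et al. (2008, Theorem 2.2) yields the result by a recursion on mixed derivatives. Robins et al. (2017, Lemma 11.1) instead use Taylor expansions of a function of two parameter values.¹

Here we give a proof that needs neither device. Let $\ell$ be the likelihood, $\eta$ the nuisance parameter, and $m(\eta)$ the mean of the original moment function. For a derivative $D^\alpha$ of order between $1$ and $q$, and a smooth weight $\pi(\eta)$ with compact support, the calculation is

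$$
(-1)^{|\alpha|}\int \pi\,\mathbb E_\eta[D^\alpha u_q^*]\,d\eta
=\iint u_q^*\,D^\alpha(\pi\ell)\,dy\,d\eta
=\int D^\alpha(\pi m)\,d\eta=0 .
$$

The outer equalities are integration by parts, and the middle one restates the definition of $u_q^*$. Since $\pi$ is arbitrary, the expected derivative vanishes.

Both ingredients have a history. The covariance identity behind the middle equality is recorded by BJW, and is the defining property of an influence function in Robins et al. (2008). Integrating by parts against a prior is the idea behind the inequality of Van Trees (1968). See Gill and Levit (1995), and Koike (2006) for a version with higher derivatives. Our contribution is to observe that the two together prove the orthogonality theorem. We are not aware of an earlier proof along these lines.

¹ Bonhomme, Jochmans and Weidner (2026) survey the construction. At order one they differentiate the unbiasedness condition, which is the first step of the recursion. We have not examined their treatment of higher orders, and the comparison in Subsection 3.2 does not cover it.

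## 2 Problem statement

### 2.1 Setup

The data are $Z=(Y,X)$. Given $X=x$, the outcome $Y$ has density $\ell(y\,|\,x;\theta,\eta)$ with respect to a $\sigma$-finite measure, written $dy$, so discrete outcomes are allowed. We are given a possibly vector-valued moment function $u(z;\theta,\eta,\mu)$, where $\mu$ is the target parameter. All functions are measurable in the data.

We fix arbitrary values of $x$, $\theta$ and $\mu$ and drop them from the notation. Thus $\mathbb E_\eta$ denotes expectation given $X=x$ under $(\theta,\eta)$, with the integrand evaluated at the same $\eta$. The nuisance parameter ranges over an open set $\mathcal H\subseteq\mathbb R^{d_\eta}$, which may be any small neighborhood of the value of interest.

For a multi-index $\alpha$, let $D^\alpha$ be the corresponding partial derivative in $\eta$, of order $|\alpha|$, with $D^0$ the identity. Let $\nabla_\eta^q$ be the column of all $D^\alpha$ with $1\le|\alpha|\le q$. Define

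$$
w_q=\frac{\nabla^q_\eta\ell}{\ell},\qquad m=\mathbb E_\eta[u],\qquad b_q=\nabla^q_\eta\, m^\top,
$$

and

$$
\Sigma_{w_qw_q}=\mathbb E_\eta[w_qw_q^\top],\qquad \Sigma_{w_qu}=\mathbb E_\eta[w_qu^\top].
$$

The function constructed by BJW is

$$
u_q^*=u-A^\top w_q,\qquad A=\Sigma_{w_qw_q}^{-1}\,(\Sigma_{w_qu}-b_q). \tag{2.1}
$$

The problem is to show that $\mathbb E_\eta[D^\alpha u_q^*]=0$ for $1\le|\alpha|\le q$. The difficulty is that $D^\alpha$ acts on all of $u$, $A$ and $w_q$.

### 2.2 Regularity conditions

Our first assumption spells out the setting of BJW.

**Assumption 1.**

*(i) The density $\ell$ is positive. At each $\eta\in\mathcal H$, the expectations $m$, $\Sigma_{w_qw_q}$ and $\Sigma_{w_qu}$ exist, $\Sigma_{w_qw_q}$ is invertible, and $\mathbb E_\eta[w_q]=0$.*

*(ii) The function $m$ and, for each $y$, the functions $\ell$ and $u_q^*$ are $q$ times continuously differentiable in $\eta$.*

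Positivity is implicit in the definition of $w_q$. The condition $\mathbb E_\eta[w_q]=0$ is the standard property of a regular likelihood that comes from differentiating $\int\ell\,dy=1$. Part (ii) states how much we use of the smoothness that BJW assume.

The proof in BJW also exchanges derivatives and integrals, without listing conditions for doing so. In place of these exchanges we use the following.

**Assumption 2.**

*(i) For $1\le|\alpha|\le q$, the expectation $\mathbb E_\eta[D^\alpha u_q^*]$ exists and is continuous on $\mathcal H$.*

*(ii) The function*

$$
M(\eta)=\sum_{|\alpha|\le q}\int\big(\|\ell\,D^\alpha u_q^*\|+\|u_q^*\,D^\alpha\ell\|\big)\,dy
$$

*is locally bounded on $\mathcal H$.*

Both parts hold if, locally in $\eta$, the integrands in $M$ are dominated by an integrable function of $y$. This is the usual type of condition for differentiating under an integral sign. Proposition 1 below shows that no generality is lost: Part (i) is necessary for the conclusion, and Part (ii) can be dropped.

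## 3 Establishing higher-order Neyman-orthogonality

### 3.1 Main result

The next statement is Theorem 1 of BJW. Appendix A.1 contains our complete proof.

**Theorem 1.** *Let $q\geq1$, and let Assumptions 1 and 2 hold. Then*

$$
\mathbb E_\eta[D^\alpha u_q^*]=0\qquad\text{for all }\eta\in\mathcal H\text{ and }1\le|\alpha|\le q. \tag{3.1}
$$

In the full notation, (3.1) reads $\mathbb E_{\theta,\eta}[\nabla_\eta^q\,u_q^*(Z;\theta,\eta,\mu)\,|\,X=x]=0$. Evaluating at the true parameters and averaging over $X$ gives

$$
\mathbb E[\nabla_\eta^q\,u_q^*(Z;\theta_0,\eta_0,\mu_0)]=0,
$$

which is the definition of Neyman-orthogonality to order $q$. That definition presupposes that the unconditional expectation exists.

The order $q$ and the dimensions of $\eta$ and $u$ are arbitrary. The mean $m$ may vary with $\eta$, so average effects are covered along with scores.

Our method also gives the following sharpening. It is proved in Appendix A.2 and is not used in the proof of Theorem 1.

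**Proposition 1.** *Under Assumption 1, conclusion (3.1) holds if and only if Assumption 2(i) holds.*

Within the setting of Assumption 1, the argument therefore covers every case in which (3.1) is true.

### 3.2 Intuition and discussion

Take $\eta$ and $u$ to be scalar, and write primes for derivatives in $\eta$. The coefficient $A$ in (2.1) is chosen so that integrating over $y$ against $u_q^*$ performs the substitutions

$$
\ell\mapsto m,\qquad \ell'\mapsto m',\qquad\ldots,\qquad \ell^{(q)}\mapsto m^{(q)}.
$$

We thus understand derivatives that fall on the likelihood, while the theorem concerns derivatives that fall on $u_q^*$. To move them across, imagine that $\eta$ is a random effect with density $\pi$. The joint density of $(Y,\eta)$ is then $\pi\ell$, and we can integrate by parts in $\eta$. The weight $\pi$ serves only in the proof and places no restriction on the model.

**First-order orthogonality.** Moving one derivative from $u_q^*$ to the joint density and then integrating over $y$ gives

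$$
(\pi\ell)'=\pi'\ell+\pi\ell'\ \mapsto\ \pi'm+\pi m'=(\pi m)'.
$$

The right-hand side integrates to zero over $\eta$.

**Higher-order orthogonality.** With two derivatives we obtain

$$
(\pi\ell)''=\pi''\ell+2\pi'\ell'+\pi\ell''\ \mapsto\ \pi''m+2\pi'm'+\pi m''=(\pi m)'',
$$

which again integrates to zero. At every order the same coefficients appear on both sides, so they never have to be computed. Neither do the derivatives of $A$ and $w_q$.

**Comparison with earlier arguments.** The shortest earlier route that we know is the recursion of Robins et al. (2008). Adapted to our notation, it introduces the array

$$
c_{\beta,\gamma}=\int D^\beta\ell\;D^\gamma u_q^*\,dy,\qquad|\beta|+|\gamma|\le q .
$$

Differentiating under the integral sign gives $\partial c_{\beta,\gamma}/\partial\eta_j=c_{\beta+e_j,\gamma}+c_{\beta,\gamma+e_j}$, where $e_j$ is the $j$th unit vector. Starting from $c_{\beta,0}=D^\beta m$, an induction shows that every entry with $\gamma\ne0$ vanishes. This is already much shorter than the proof in BJW. It does, however, require strengthening the claim to the whole array, whose mixed entries must exist and obey the recursion.

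The route through Robins et al. (2017) evaluates the moment function at one parameter value and takes its expectation under another. It requires this expectation to be smooth in both values, and it needs control of the Taylor remainders.

Our proof goes directly from the entries $c_{\beta,0}$, which the construction fixes, to the entries $c_{0,\gamma}$, which are the subject of the theorem. No mixed entry, second parameter value, or remainder appears. The tools used instead are Fubini's theorem and the elementary integration-by-parts formula.

**Remark 1** (Singular covariance matrices). Invertibility is used only to solve $\Sigma_{w_qw_q}A=\Sigma_{w_qu}-b_q$. The proof applies unchanged to any solution $A$ for which the other assumptions hold. This is relevant for outcomes with finite support, where $\Sigma_{w_qw_q}$ is singular once $q$ is large.

## 4 Examples

### 4.1 The Neyman–Scott model

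The model of Neyman and Scott (1948) allows a direct check of Theorem 1. Let $Y_1,\ldots,Y_T$ be independent $\mathcal N(\eta,\sigma^2)$, put $s^2=\sigma^2/T$, and take $u=h(\eta)-\mu$ for a smooth function $h$. Write $H_k$ for the $k$th Hermite polynomial evaluated at $(\overline Y-\eta)/s$. The entries of $w_q$ are $s^{-k}H_k$, which are uncorrelated with variances $k!\,s^{-2k}$. As BJW find, (2.1) then becomes

$$
u_q^*=\sum_{k=0}^q\frac{s^k}{k!}\,h^{(k)}(\eta)\,H_k-\mu .
$$

Because $\partial H_k/\partial\eta=-kH_{k-1}/s$, the derivative telescopes:

$$
\frac{\partial u_q^*}{\partial\eta}=\frac{s^q}{q!}\,h^{(q+1)}(\eta)\,H_q .
$$

The next $q-1$ derivatives are combinations of $H_1,\ldots,H_q$, all of which have mean zero. The derivative of $u_q^*$ of order $q+1$ has mean $(-1)^qh^{(q+1)}(\eta)$, so the order in Theorem 1 cannot be raised in general.

### 4.2 A failure of continuity

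Assumption 1 alone does not imply (3.1). Let $q=1$ and $Y=(Y_1,Y_2)$, where $Y_1\sim\mathcal N(\eta,1)$ and, independently, $Y_2$ has density $(1+t)^{-2}$ on $t>0$. Take

$$
u=\eta^3(1+y_2)^2e^{-\eta^2y_2}-\mu .
$$

For every $\eta\in\mathbb R$ we have $m=\eta-\mu$, $w_1=y_1-\eta$, $\Sigma_{w_1w_1}=1$, $\Sigma_{w_1u}=0$ and $b_1=1$. Hence $u_1^*=u+y_1-\eta$, and Assumption 1 holds. However,

$$
\mathbb E_\eta\Big[\frac{\partial u_1^*}{\partial\eta}\Big]
=\int_0^\infty(3\eta^2-2\eta^4t)\,e^{-\eta^2t}\,dt-1
=\begin{cases}0,&\eta\ne0,\\-1,&\eta=0.\end{cases}
$$

Any proof must exclude this example. BJW do so implicitly when they differentiate under the integral sign, and we do so through Assumption 2(i).

## 5 Final remarks

The orthogonality of $u_q^*$ is the covariance identity that defines it, integrated by parts in the nuisance parameter. The asymptotic theory in BJW takes orthogonality as a hypothesis, so it can be combined with the present proof without change. Our argument relies on a density onto which derivatives can be moved. We have not investigated whether it also shortens the proofs for models defined only by moment conditions, which are studied by Bonhomme, Jochmans, Newey and Weidner (2026).

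# APPENDIX

## A Proofs

### A.1 Proof of Theorem 1

From (2.1) and $\mathbb E_\eta[w_q]=0$ we have $\mathbb E_\eta[u_q^*]=m$ and $\mathbb E_\eta[w_qu_q^{*\top}]=\Sigma_{w_qu}-\Sigma_{w_qw_q}A=b_q$. Since $\ell\,w_q=\nabla_\eta^q\ell$, these two equations say that

$$
\int u_q^*\,D^\beta\ell\,dy=D^\beta m\qquad\text{on }\mathcal H,\quad 0\le|\beta|\le q. \tag{A.1}
$$

Let $1\le|\alpha|\le q$, and let $\pi(\eta)$ be a smooth function with compact support in $\mathcal H$. By the product rule, $D^\alpha(\pi\ell)$ is a linear combination of the $D^\beta\ell$, $|\beta|\le q$, with coefficients that do not involve $y$, and $D^\alpha(\pi m)$ is the same combination of the $D^\beta m$. Therefore

$$
(-1)^{|\alpha|}\int\pi\,\mathbb E_\eta[D^\alpha u_q^*]\,d\eta
=\iint u_q^*\,D^\alpha(\pi\ell)\,dy\,d\eta
=\int D^\alpha(\pi m)\,d\eta=0 .
$$

The first equality is integration by parts in $\eta$ for fixed $y$. There are no boundary terms because $\pi$ has compact support, and Fubini's theorem applies by Assumption 2(ii). The second equality is (A.1). The third holds because $|\alpha|\ge1$ and $\pi m$ has compact support.

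The continuous function $\eta\mapsto\mathbb E_\eta[D^\alpha u_q^*]$ thus integrates to zero against every such $\pi$, and so it is zero on $\mathcal H$. ∎

### A.2 Proof of Proposition 1

If (3.1) holds, the expectations in Assumption 2(i) exist and are identically zero, hence continuous.

Conversely, let Assumption 2(i) hold. Then $M$ is finite at each $\eta$. For the terms $\ell\,D^\alpha u_q^*$ with $\alpha\neq0$, this is assumed. The remaining terms are at most $\mathbb E_\eta[(\|u\|+\|A\|\,\|w_q\|)(1+\|w_q\|)]$, which is finite by Assumption 1(i). The integrands in $M$ are non-negative and continuous in $\eta$, so $M$ is lower semicontinuous by Fatou's lemma.

Any closed ball $B\subset\mathcal H$ of positive radius is therefore the union of the closed sets $\{\eta\in B:M(\eta)\le k\}$, $k=1,2,\ldots$. By Baire's category theorem, one of these sets contains an open ball. Theorem 1 applies with that ball in place of $\mathcal H$. Hence the expectations in (3.1) vanish on a dense subset of $\mathcal H$ and, by continuity, on all of $\mathcal H$. ∎
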